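# Polylogarithmically Many Newton Steps per Digit for a Value-Estimation Iri–Imai Method on Todd's Random Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

On random test problems, the iteration counts of interior-point methods hardly grow with the number $m$ of constraints, yet the proved bounds grow like a power of $m$. We prove a polylogarithmic bound. It holds in Todd's Gaussian model of linear programming with all-ones feasible points, and in its extension to conic quadratic constraints of bounded dimension. The ratio of variables to constraint rows is assumed bounded away from 0 and 1. The method applies Newton steps with exact line search to the Iri–Imai multiplicative barrier, and raises its estimate of the optimal value by an inverse polylogarithmic fraction of the gap. With probability tending to one, it reduces the gap by any factor $\epsilon\in[e^{-m},1/2]$ in $O(\log^{40}m\,\log(1/\epsilon))$ steps. For linear programs in this model we also prove, up to logarithms, the $m^{1/4}$ bound that Mizuno, Todd and Ye anticipated for their predictor-corrector method.

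**Keywords:** Iri–Imai Method, Value Estimation, Average-Case Complexity, Central Path.

## 1 Introduction

We study the random convex program

$$
\begin{array}{lll}
(P)&\text{minimize}& f(x)=\sum_{i=1}^m(1-a_i^{\mathrm T}x)\\
&\text{subject to}& |G_ix|\le 1-a_i^{\mathrm T}x,\quad i=1,\dots,m,\\
&&x\in\Re^n .
\end{array}
$$

Here $|\cdot|$ is the Euclidean norm, $G_i$ has $k_i-1\ge0$ rows, and the entries of all $a_i$ and $G_i$ are independent standard normal variables. If every $k_i=1$, then (P) is the linear program of Todd's model [15] with all-ones primal and dual feasible points.

Iri and Imai [9] introduced Newton's method on a multiplicative barrier function. Iri [8] and Zhang [19] obtained bounds of $O(m)$ steps per digit of accuracy, and Sturm and Zhang [13] obtained $O(\sqrt m)$ for a primal-dual variant. Lam, Li and Zhang [10] replaced the optimal value in the barrier by an estimate that is revised during the run. On random quadratic problems with 100 to 1000 variables, their method averaged between 26 and 44 Newton steps, nearly regardless of size. We ask whether such behavior can be proved.

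Worst-case analysis meets the lower bounds of Todd and Ye [16] and of Allamigeon, Benchimol, Gaubert and Joswig [1]. The $\widetilde O(\sqrt n)$ bound of Lee and Sidford [11] gives no gain when $n$ is proportional to $m$.

Probabilistic analysis has also left a power of $m$. Ye [18] and Anstreicher, Ji, Potra and Ye [2] use randomness to control the accuracy needed for exact termination, but keep the worst-case progress per iteration. Dedieu, Malajovich and Shub [6] bound the average curvature of the central path linearly in the dimension. The closest work is that of Mizuno, Todd and Ye [12], who anticipated $O(m^{1/4})$ or $O(\log m)$ steps per digit, depending on the neighborhood. They treat the scaled constraint subspace as uniformly random at each iteration, and they point out that this is not rigorous: the scaling is computed from the same data.

Our main result, Theorem 2.6, needs no assumption on the iterates. Suppose that the $k_i$ are bounded and that $n/\sum k_i$ is bounded away from 0 and 1. Then, with high probability, a value-estimation Iri–Imai method started at $x=0$ takes $O(\log^{40}m)$ Newton steps per digit, down to relative accuracy $e^{-m}$. To our knowledge, this is the first polylogarithmic bound for an interior-point method on Todd's model. The value estimate moves by an inverse polylogarithmic fraction of the gap, whereas [10] uses bisection.

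The proof conditions on a point of the central path. Up to a mild reweighting, the constraint subspace is then a uniformly random subspace altered in two directions. A spectral estimate controls these two directions, and invariance under sign changes prevents a Newton step from concentrating on any one constraint.

Several tools come from other settings. We use the Kac–Rice method [3], and Gaussian conditioning in the spirit of Bolthausen [4]. Reading small singular values from a submatrix of the inverse is an idea of Tao and Vu [14]. Nonlinear iterations with sign-invariant matrices were studied by Dudeja, Lu and Sen [7].

Section 2 proves the main result. Section 3 treats equality constraints and the predictor-corrector method. Section 4 states what remains open.

## 2 The value-estimation approach on random problems

### 2.1 Formulation and properties

Fix an integer $k\ge1$ and a number $\gamma\in(0,1/2]$. Put $N=\sum_i k_i$.

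**Assumption 1** We have $k_i\le k$ for all $i$, and $\gamma N\le n\le(1-\gamma)N$.

**Assumption 2** The $N\times n$ matrix $A$, whose $i$th block of rows consists of $a_i^{\mathrm T}$ and $G_i$, has independent standard normal entries.

Positive constants $c,C$ depend only on $k$ and $\gamma$ and may change from line to line. We take $m$ sufficiently large. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|z|_\infty$ for the largest Euclidean norm of a block of $z\in\Re^N$. Let

$$\ell=\lceil\log^3m\rceil .$$

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-c\ell}$. Polynomially many such events hold together w.o.p.

Besides the usual $\chi^2$ tail bounds, we use three standard inequalities. For the first two, see [17]. Let $W$ be a standard Gaussian $j\times r$ matrix with $r\le j$, and let $B$ be a fixed matrix.

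- **(G1)** With probability at least $1-2e^{-ct^2}$, all singular values of $W$ lie within $\sqrt r+t$ of $\sqrt j$.
- **(G2)** With probability at least $1-2e^{-ct^2}$, we have $\big||BWz|-\|B\|_F\big|\le C\|B\|(\sqrt r+t)$ for all unit vectors $z$.
- **(G3)** [5, Theorem 5.3] Let $\sigma^j$ denote $\sigma\in\{\pm1\}^m$ with its $j$th sign reversed. If $\sum_j(Z(\sigma)-Z(\sigma^j))^2\le1$ for all $\sigma$, then $\Pr(|Z-\mathrm EZ|>t)\le2e^{-ct^2}$ for uniform $\sigma$.

Let $e\in\Re^N$ have blocks $(1,0,\dots,0)$, so that $|e|^2=m$. Put $s=e-Ax$, with blocks $s_i=(s_{i0},\bar s_i)$. The range $L$ of $A$ is a uniformly random $n$-dimensional subspace. Problem (P) minimizes $e^{\mathrm T}s$ over $s\in e+L$ subject to $|\bar s_i|\le s_{i0}$. Its level sets are compact, and we denote its optimal value by $\theta^*$.

At interior points define

$$g_i=-(s_{i0}^2-|\bar s_i|^2)^{1/2},\qquad F(s)=-\sum_i\log(-g_i),$$

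$$\Phi_\theta=\frac{(f-\theta)^{3m}}{\prod_i(-g_i)},\qquad \phi_\theta=\log\Phi_\theta\qquad(\theta<\theta^*).$$

Thus $\Phi_\theta$ is the multiplicative barrier of [10] with $h=2m$.

The *scaling matrix* $S=\nabla^2F(s)^{-1/2}$ is block diagonal. On a block with $k_i\ge2$, it has eigenvalues $s_i^\pm=s_{i0}\pm|\bar s_i|$ with eigenvectors $c_i^\pm=(1,\pm\bar s_i/|\bar s_i|)/\sqrt2$. (Use any unit vector for $\bar s_i/|\bar s_i|$ if $\bar s_i=0$.) Its other eigenvalues on that block equal $(s_i^+s_i^-)^{1/2}$. If $k_i=1$, put $s_i^-=s_i$ and $c_i^-=1$. It follows that

$$s=Se,\quad \nabla F(s)=-S^{-1}e,\quad F(Sz)=F(z)+F(s),\quad \operatorname{tr}S\le k\,e^{\mathrm T}s. \tag{1}$$

The *center* $s(\mu)$ minimizes $e^{\mathrm T}s+\mu F(s)$ on $e+L$. Writing $S(\mu)$ for its scaling matrix, it is characterized by

$$y(\mu):=\mu S(\mu)^{-1}e\in e+L^\perp .$$

In particular $s(1)=e$. The point $y(\mu)$ is the center for $L^\perp$, and its scaling matrix is $\mu S(\mu)^{-1}$.

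Let $L_\mu=S(\mu)^{-1}L$, with orthogonal projector $\Pi_\mu$. The *coordinates at $\mu$* are given by

$$s=S(\mu)(e+\xi),\qquad \xi\in L_\mu,\qquad f=e^{\mathrm T}s(\mu)+\mu e^{\mathrm T}\xi. \tag{2}$$

**Lemma 2.1** *Put $\theta(\mu)=e^{\mathrm T}s(\mu)-3m\mu$.*

**(a)** *We have $\mu S(\mu)^{-1}s'(\mu)=\Pi_\mu e$, $-3m\le\theta'(\mu)\le-2m$, and $\theta(0+)=\theta^*$.*

**(b)** *The function $\Phi_{\theta(\mu)}$ is convex, and $s(\mu)$ is its unique minimizer.*

**(c)** *There is $\rho=c\log^{-5}m$ such that, w.o.p., both $e^{\mathrm T}s(\mu)$ and $e^{\mathrm T}y(\mu)$ are at most $(1-\rho)m$ for all $\mu\le1-\log^{-5}m$.*

**Proof.** **(a)** Differentiating $e/\mu+\nabla F(s(\mu))\perp L$ gives the first identity. By (2), $e^{\mathrm T}s'(\mu)=|\Pi_\mu e|^2\in[0,m]$. Every feasible $s$ satisfies $e^{\mathrm T}(s-s(\mu))=y(\mu)^{\mathrm T}(s-s(\mu))\ge-m\mu$, which gives the limit.

**(b)** The function $t^{3m}/\prod z_i$ is convex on the positive orthant and decreasing in each $z_i$. Since each $-g_i$ is concave, $\Phi_\theta$ is convex. Its stationary points are the centers $s(\mu)$ with $\theta(\mu)=\theta$.

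**(c)** W.o.p. $|\Pi_1e|^2\ge cm$. Also $|\Pi_1e|_\infty\le C\sqrt\ell$ w.o.p., by (G3) and the invariance of the law of $L$ under sign changes of blocks.

Take $\mu=1-\log^{-5}m$ and $t=1/\mu-1$. The vector $s(\mu)-e$ minimizes $te^{\mathrm T}u+[F(e+u)+e^{\mathrm T}u]$ over $u\in L$. The bracket is nonnegative, and it is at most $|u|^2$ when $|u|_\infty\le c$. Comparison with $u=-t\Pi_1e/2$ gives

$$e^{\mathrm T}s(\mu)\le m-t|\Pi_1e|^2/4 .$$

The bound persists for smaller $\mu$ because $e^{\mathrm T}s'\ge0$. The same argument applies to $L^\perp$. □

We now isolate the property of $L_\mu$ that makes Newton's method fast. Let $\mathcal V\subset\Re^N$ be a subspace, and let $\xi\in\mathcal V$ with $e+\xi$ interior. The *Newton point* $\omega(\xi,t)$ is the unique $\omega\in\mathcal V$ with

$$(1+t)e+\nabla F(e+\xi)+\nabla^2F(e+\xi)(\omega-\xi)\perp\mathcal V. \tag{3}$$

A *$\delta$-step* moves $\xi$ to any point of $\mathcal V$ within Euclidean distance $1/m$ of

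$$\xi+\tau(\omega(\xi,t)-\xi),\qquad |t|\le\delta^2,\quad \tfrac12\le\tau\le\tfrac32 .$$

We call $\mathcal V$ *$\delta$-regular* if, in every sequence of at most $2\log m$ $\delta$-steps from the origin, all iterates and Newton points have $|\cdot|_\infty\le\delta$. The parameters of these steps may depend on $\mathcal V$ in any way.

### 2.2 Conditioning on a center

Fix $\mu\in(0,1)$. For an interior point $s$, put

$$y=\mu S^{-1}e,\qquad u=s-e,\qquad v=y-e .$$

Call $s$ *admissible* if $u$ and $v$ are nonzero and orthogonal. For such $s$, and a uniformly random $n$-dimensional subspace $L_0$, define

$$L^s=\operatorname{span}(u)+(L_0\cap v^\perp).$$

**Lemma 2.2** *For every measurable set $\mathcal E$ of pairs consisting of a point and a subspace,*

$$\Pr\big((s(\mu),L)\in\mathcal E\big)\le n\sup_{s\ \mathrm{admissible}}\Pr\big((s,L^s)\in\mathcal E\big)^{1/2}.$$

**Proof.** Replace $A$ by $-A$, so that $u=Ax$. The center corresponds to the unique zero $x(\mu)$ of $\Gamma(A,x)=A^{\mathrm T}v$, and $\partial_x\Gamma=-\mu A^{\mathrm T}S^{-2}A$ is nonsingular. Almost surely $u,v\ne0$ at this zero, since otherwise $e$ lies in $L^\perp$ or $L$.

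For fixed $x\ne0$, use an orthonormal basis beginning with $x/|x|$. Then $A=[u/|x|,A']$ and $\Gamma=(u^{\mathrm T}v/|x|,\,A'^{\mathrm T}v)$. At a zero, the derivative of $u^{\mathrm T}v$ in the direction $u$ is $-\mu u^{\mathrm T}S^{-2}u\ne0$. Hence $\Gamma$ is a submersion in $A$ there.

Let $\varphi$ be the Gaussian density and $\delta_0$ the Dirac measure. The coarea formula gives, for measurable $\Xi\ge0$,

$$\mathrm E\,\Xi(A,x(\mu))=\iint\Xi(A,x)\det(\mu A^{\mathrm T}S^{-2}A)\,\delta_0(u^{\mathrm T}v/|x|)\,\delta_0(A'^{\mathrm T}v)\,\varphi(A)\,dA\,dx .$$

Thus, given $x$ and $u$, the law of $A'$ is that of independent standard Gaussian columns in $v^\perp$, reweighted by the determinant. Without this weight, the range of $A$ has the law of $L^s$.

By a Schur complement, the weight is proportional to $J=\det(A'^{\mathrm T}HA')$, where $H\succeq0$ depends only on $s$. Diagonalize the form $H$ on $v^\perp$ and apply the Cauchy–Binet formula. This expresses $J$ as a nonnegative combination of squared Gaussian determinants of order $n-1$.

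Each squared determinant is a product of independent variables $\chi_1^2,\dots,\chi_{n-1}^2$. Its second moment is therefore $n(n+1)/2$ times its squared mean. Minkowski's inequality gives $(\mathrm EJ^2)^{1/2}\le n\,\mathrm EJ$, and the Cauchy–Schwarz inequality finishes the proof. □

Next we describe $L^s$ after scaling. Put

$$S'=\mu S^{-1},\qquad p=S^{-1}u=e-S^{-1}e,\qquad q=S'^{-1}v=e-S'^{-1}e .$$

Then $p\perp q$, and

$$S^{-1}L^s=\operatorname{span}(p)+(S^{-1}L_0\cap q^\perp). \tag{4}$$

Let $P$ be the orthogonal projector onto $S^{-1}L_0$, and let $Q=I-P$. Denote the singular values of $QS^{-1}$ by $\alpha_1\ge\alpha_2\ge\cdots$, and set

$$\beta^2=\sum_{j>\ell}\alpha_j^2,\qquad \kappa=\ell+\beta^2/\alpha_1^2 .$$

The number $\kappa$ is an effective rank. Define $\alpha_j',\beta',\kappa'$ in the same way from $PS'^{-1}$. The following estimates do not depend on the condition number of $S$.

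**Lemma 2.3** *Let $s$ be admissible, with $e^{\mathrm T}s\le(1-\rho)m$ and $e^{\mathrm T}y\le(1-\rho)m$. W.o.p.:*

**(a)** *$\alpha_1\ge c$, and $j(1+\alpha_j)\le C\sqrt\kappa\,\beta$ for $2\ell\le j\le N$;*

**(b)** *$\kappa\le C\kappa'$;*

**(c)** *$|Qp|\ge c\rho\beta$.*

*The same holds with primed and unprimed quantities exchanged and $Pq$ in place of $Qp$.*

**Proof.** The last sentence follows by exchanging $(s,L_0)$ with $(y,L_0^\perp)$.

Let $d=N-n$, and write $L_0^\perp$ as the range of a Gaussian $N\times d$ matrix $W$. Put $X=SW$ and $Y=(X^{\mathrm T}X)^{-1}$, so that $QS^{-1}=XYW^{\mathrm T}$. All estimates below hold w.o.p. By (G1), the ordered eigenvalues of $Y$ equal $\alpha_j^2/N$ up to constant factors.

Let $W_r$ consist of the first $r$ columns of $W$. Let $P_r$ project onto the orthogonal complement of the last $d-r$ columns of $X$, and put $B_r=P_rS/N$. Then $B_r$ is independent of $W_r$, the norm $\|B_r\|$ is nondecreasing in $r$, and $B_0$ is a multiple of $PS'^{-1}$.

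Write $b_r^+$ and $b_r^-$ for the largest and smallest singular values of $B_rW_r$. For $2\ell\le r\le d/4$ we have

$$\big|b_r^\pm-\|B_r\|_F\big|\le C\sqrt r\,\|B_r\|,\qquad b_r^+\ge c\sqrt r\,\|B_r\|. \tag{5}$$

The first bound is (G2). The second follows by testing against a top singular vector of $B_r$.

There is a second description of $b_r^\pm$. By a Schur complement, the leading $r\times r$ block of $Y$ is the inverse of $N^2(B_rW_r)^{\mathrm T}(B_rW_r)$. By rotational invariance, this block is also the compression of the diagonalized $Y$ to a uniformly random $r$-frame. Write that frame as $Z(Z^{\mathrm T}Z)^{-1/2}$, with $Z$ Gaussian of size $d\times r$. By (G1), the singular values of $B_rW_r$ are, up to constant factors, the reciprocals of those of $\operatorname{diag}(\alpha_1,\dots,\alpha_d)Z$. Hence

$$b_r^-\le\frac C{\sqrt r\,\alpha_1},\qquad b_r^+\le\frac C{\sqrt j\,\alpha_j}\quad(4r\le j\le d),\qquad b_r^+\ge\frac c\beta. \tag{6}$$

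The first bound uses the first row of $Z$. The second uses (G1) for its first $j$ rows. For the third, choose $\ell$ orthonormal vectors annihilated by the first $\ell$ rows. The mean squared length of their images under $\operatorname{diag}(\alpha)Z$ is at most $2\beta^2$.

Apply (5) and (6) at $r=\lfloor j/4\rfloor$. Monotonicity in $r$ then gives

$$\|B_r\|\le C/(j\alpha_j)\qquad(8\ell\le j\le d,\ 0\le r\le j/4). \tag{7}$$

**(a)** Let $r=\lceil C_1\kappa\rceil$, with $C_1$ large. If $4r\le j\le d$, then (5)–(7) give

$$c/\beta\le b_r^+-b_r^-\le C\sqrt r/(j\alpha_j).$$

If $2\ell\le j<4r$, we use $j\alpha_j^2\le2\beta^2$ instead. Since $\alpha_j=0$ for $j>d$, we obtain $j\alpha_j\le C\sqrt\kappa\,\beta$ for all $j\ge2\ell$.

By (1), at most $d/2$ eigenvalues of $S$ exceed $2k/\gamma$. So $|Sz|\le C|z|$ on a subspace of $L_0^\perp$ of dimension at least $d/2$. Since $Q$ projects onto $SL_0^\perp$, this gives $\alpha_j\ge c$ for $j\le d/2$. Taking $j=\lfloor d/2\rfloor$ above yields $N\le C\sqrt\kappa\,\beta$, and (a) follows.

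**(b)** We may assume $\kappa\ge C_2\ell$ with $C_2$ large, because $\kappa'\ge\ell$. Then $\beta^2\ge\kappa\alpha_1^2/2$, so the indices $j\le\kappa/4$ contribute at most half of $\beta^2$. Consequently $j\alpha_j\ge c\sqrt\kappa\,\beta$ for some $j>\kappa/4\ge8\ell$. By (7), and then (5) and (6),

$$\|B_{2\ell}\|\le C/(\sqrt\kappa\,\beta),\qquad \|B_{2\ell}\|_F\ge c/\beta .$$

Now $P_{2\ell}-P_0$ is a projector of rank $2\ell$. The squared singular values of $B_0$ after the first $\ell$ therefore sum to at least

$$\|B_{2\ell}\|_F^2-3\ell\|B_{2\ell}\|^2\ge c/\beta^2 .$$

Together with $\|B_0\|\le\|B_{2\ell}\|$, this gives $\kappa'\ge c\kappa$.

**(c)** Work in an eigenbasis of $S$ that respects the blocks and contains the $c_i^-$. Let $\mathcal J$ index the $\lfloor n/2\rfloor$ smallest eigenvalues, with ties broken in favor of the $c_i^-$. Then $\mathcal J$ contains $c_i^-$ for at least $cm$ blocks, namely those with the smallest $s_i^-$. The average of $1-s_i^-$ over these blocks is at least $1-e^{\mathrm T}s/m\ge\rho$. Since $u=(S-I)e$, we get $|u_{\mathcal J}|^2\ge c\rho^2m$.

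Define $\widehat Y$ as we defined $Y$, but omit the rows of $X$ in $\mathcal J$. At least $d+n/2$ rows remain, and their weights dominate the omitted weights. Thus (G1) gives $c\widehat Y\preceq Y\preceq\widehat Y$.

Given the remaining rows, $W^{\mathrm T}u$ is Gaussian with covariance $|u_{\mathcal J}|^2I$. Divide its coordinates, in the ordered eigenbasis of $\widehat Y$, into consecutive groups of $\ell$. Each full group has squared norm at least $\ell|u_{\mathcal J}|^2/2$, whatever its mean. Each group's eigenvalues dominate those of the next group. Therefore

$$|Qp|^2=u^{\mathrm T}WYW^{\mathrm T}u\ge c|u_{\mathcal J}|^2\beta^2/N\ge c\rho^2\beta^2.\qquad\square$$

### 2.3 Regularity along the central path

**Proposition 2.4** *Suppose that Assumptions 1 and 2 hold.*

**(a)** *W.o.p., $L_1=L$ is $\delta$-regular for $\delta=\log^{-2}m$.*

**(b)** *For each $0<\mu\le1-\log^{-5}m$, w.o.p. $L_\mu$ is $\delta$-regular for $\delta=\log^{-19}m$. The probability bound is uniform in $\mu$.*

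**Proof.** We prove (b) first. By Lemmas 2.1(c) and 2.2, it suffices to fix $s$ as in Lemma 2.3 and prove regularity of the subspace $\mathcal V$ in (4). Let $\Pi$ be its orthogonal projector.

*Random signs.* Write $L_0=\Sigma\bar L$, where $\bar L$ is uniform and $\Sigma$ multiplies block $i$ by an independent uniform sign $\sigma_i$. Since $\Sigma$ commutes with $S$, the projectors $\bar P=\Sigma P\Sigma$ and $\bar Q=\Sigma Q\Sigma$ depend only on $\bar L$. Write $\Sigma e=E\sigma$, where $E$ has orthonormal columns, and set

$$M=\bar Q(I-S^{-1})E,\qquad M'=\bar P(I-S'^{-1})E .$$

Then $M\sigma=\Sigma Qp$ and $M'\sigma=\Sigma Pq$. Let $w$ and $w'$ be these two vectors normalized to unit length.

By (4), $\Pi z=Pz+\lambda Qp+\lambda'Pq$ for some scalars $\lambda,\lambda'$. We also have $q^{\mathrm T}\Pi z=0$ and $p^{\mathrm T}(\Pi z-z)=0$. Multiply these equations by $\lambda'$ and $\lambda$ and add them. The cross terms cancel because $p\perp q$, leaving

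$$\lambda^2|Qp|^2+\lambda'^2|Pq|^2=\lambda p^{\mathrm T}Qz-\lambda'q^{\mathrm T}Pz .$$

Thus, for every $z$,

$$\Sigma\Pi z=\bar P\Sigma z+aw+a'w',\qquad a^2+a'^2\le(w^{\mathrm T}\Sigma z)^2+(w'^{\mathrm T}\Sigma z)^2. \tag{8}$$

The $j$th singular value of $M$ is at most $1+\alpha_j$. Split $M=M_0+M_1$, where $M_0$ consists of the first $2\ell$ terms of a singular value decomposition. Split $M'$ likewise.

*The nonlinear term.* Equation (3) can be written as

$$\omega=\Pi\big(-te-\mathcal N(\xi,\omega)\big), \tag{9}$$

where

$$\mathcal N(\xi,\omega)=e+\nabla F(e+\xi)+\nabla^2F(e+\xi)(\omega-\xi)-\omega .$$

This map acts block by block, is smooth near the origin, and vanishes there to second order. Multiply each block by a smooth cutoff at scale $\delta$ that equals one when $|\xi_i|,|\omega_i|\le\delta$. From now on $\mathcal N$ denotes the resulting map. Everywhere,

$$|\mathcal N_i|\le C\delta^2,\qquad \|D\mathcal N_i\|\le C\delta,\qquad \|D^2\mathcal N_i\|\le C. \tag{10}$$

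For a vector-valued map $\zeta$ on $\{\pm1\}^m$, let $[\zeta]$ be the maximum over $\sigma$ of the operator norm of the matrix with columns $\zeta(\sigma)-\zeta(\sigma^j)$. We claim that

$$[\hat\xi],[\hat\omega]\le\delta\quad\Longrightarrow\quad\big[\Sigma\mathcal N(\Sigma\hat\xi,\Sigma\hat\omega)\big]\le C\delta^2. \tag{11}$$

Let $\Delta_{ij}$ be block $i$ of column $j$ of the difference matrix of $(\hat\xi,\hat\omega)$. By Taylor's theorem and (10), the difference matrix in (11) is a sum of three matrices:

1. The matrix $(\Delta_{ij})$ multiplied by a block-diagonal matrix of norm at most $C\delta$.
2. A block-diagonal matrix with blocks of norm at most $C\delta^2$, accounting for $i=j$.
3. A remainder whose $(i,j)$ block has norm at most $C|\Delta_{ij}|^2$.

The row and column sums of $(|\Delta_{ij}|^2)$ are at most $C\delta^2$, since blocks have at most $2k$ coordinates. The Schur test bounds the norm of the remainder by $C\delta^2$. This proves (11).

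*A finite family of maps.* Fix $\bar L$. Starting from $\hat\xi=\hat\omega=0$, consider all maps generated by at most $T=C\log^2m/\log\log m$ operations of the following two kinds:

$$\hat\xi\leftarrow(1-\tau)\hat\xi+\tau\hat\omega; \tag{12}$$

$$\hat z\leftarrow-tE\sigma-\Sigma\mathcal N(\Sigma\hat\xi,\Sigma\hat\omega),\qquad
\hat\omega\leftarrow\bar P\hat z+b\frac{M_1\sigma}{\|M_1\|}+b'\frac{M_1'\sigma}{\|M_1'\|}. \tag{13}$$

The parameters $\tau,t,b,b'$ range over $[-2,2]\cap m^{-2}\mathbb Z$, and $0/0$ means zero.

There are $m^{O(T)}=e^{o(\ell)}$ such maps. Each is odd in $\sigma$ and so has mean zero. By (G3), w.o.p. the realized $\sigma$ satisfies

$$|g^{\mathrm T}\zeta(\sigma)|\le\sqrt\ell\,[\zeta],\qquad |g'^{\mathrm T}\sigma|\le\sqrt\ell. \tag{14}$$

Here $\zeta$ ranges over the family, $g$ over the coordinate vectors and the left singular vectors of $M$ and $M'$, and $g'$ over their right singular vectors. Fix an outcome for which (14) and Lemma 2.3 hold.

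Say that a map $\zeta$ of the family *shadows* a vector $z$ within $\nu$ if

$$[\zeta]+|\Sigma z-\zeta(\sigma)|\le\nu .$$

By (14), this implies $|z|_\infty\le\sqrt{k\ell}\,\nu$.

*Projection preserves shadows.* Suppose that $\hat z$ shadows $z$ within $\nu=C\delta^2$. Expand $w$ in the left singular vectors of $M$. By (14) and Lemma 2.3(a),(c),

$$|w^{\mathrm T}\Sigma z|\le\nu+\sqrt2\,\ell\nu+\frac{\ell\nu}{|M\sigma|}\sum_{2\ell<j\le N}(1+\alpha_j)\le\frac{C\ell\sqrt\kappa\log m}{\rho}\,\nu .$$

Since $\kappa$ and $\kappa'$ are comparable, the same bound holds for $w'$. By (8), it also holds for $|a|$ and $|a'|$.

We next claim that

$$\frac{\|M_1\|+|M_0\sigma|}{|M\sigma|}\le\frac{C\ell}{\rho\sqrt\kappa}. \tag{15}$$

If $\kappa\le2\ell$, use $|M_0\sigma|\le|M\sigma|$ and $\|M_1\|\le C\sqrt\kappa\,\beta/\ell$. If $\kappa>2\ell$, then $\|M\|\le C\alpha_1\le C\beta/\sqrt\kappa$, and (14) gives $|M_0\sigma|\le\sqrt2\,\ell\|M\|$. In both cases (15) follows from $|M\sigma|\ge c\rho\beta$. It holds for $M'$ as well.

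In (13), choose $b$ by rounding $a\|M_1\|/|M\sigma|$, and choose $b'$ likewise. These numbers are $o(1)$. Assign the contributions of $M_0$ and $M_0'$ in (8) to the Euclidean error. The factors $\sqrt\kappa$ cancel, and rounding costs at most $1/m$. Hence $\hat\omega$ shadows $\Pi z$ within $K\nu$, where

$$K=C\ell^2\rho^{-2}\log m\le C\log^{17}m. \tag{16}$$

*The induction.* Put $\delta_*=\delta/\sqrt{k\ell}$. Our choice of $\delta$ gives $K\delta^2=o(\delta_*)$.

Follow any sequence of $\delta$-steps, solving each equation (9) by fixed-point iteration from the preceding inner iterate. We maintain a shadow of $\xi$ within $\delta_*$ and a shadow of the inner iterate $\omega$ within $\delta_*/4$. Initially both vectors are zero.

By (10) and (11), the map $\hat z$ in (13), with $t$ rounded, shadows $-te-\mathcal N(\xi,\omega)$ within $C\delta^2$. By (16), the next inner iterate is therefore shadowed within $\delta_*/4$.

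The inner iteration is a Euclidean contraction with factor $C\delta$. After $O(\log m/\log\log m)$ operations it is within $1/m$ of its fixed point. That fixed point has $|\cdot|_\infty\le\delta$, so the cutoff is inactive and the fixed point is the true Newton point.

Operation (12), with $\tau$ rounded, now shadows the next $\xi$ within

$$\tfrac12\delta_*+\tfrac32\cdot\tfrac14\delta_*+O(1/m)\le\delta_* .$$

At most $T$ operations are used in all. This proves (b).

For (a), no conditioning is needed. Take $S=I$ and $\mathcal V=L_0$, and omit the terms containing $M$ and $M'$. The argument then holds with $K=1$, and $\delta=\log^{-2}m$ satisfies $\delta^2=o(\delta_*)$. □

### 2.4 The algorithm and its complexity

**Algorithm FVE (Fractional Value Estimation)**

The input is an instance of (P) and an accuracy $\epsilon>0$.

**Step 0.** Set $x^0=0$, $\theta_0=-2m$, $\eta=\log^{-39}m$ and $j=0$.

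**Step 1.** *Termination.* If $f(x^j)-\theta_j\le\epsilon m$, stop.

**Step 2.** *Value update.* Set $\theta_{j+1}=\theta_j+\eta(f(x^j)-\theta_j)$.

**Step 3.** *Recentering.* Starting at $x^j$, apply Newton's method with exact line search to $\Phi_{\theta_{j+1}}$ until

$$\nabla\phi_{\theta_{j+1}}^{\mathrm T}\big(A^{\mathrm T}\nabla^2F(s)A\big)^{-1}\nabla\phi_{\theta_{j+1}}\le m^{-4}.$$

Call the resulting point $x^{j+1}$, increase $j$ by one, and return to Step 1.

At an exact minimizer, Step 2 is the Newton step for the value-estimation function $\psi(\theta)=\min\Phi_\theta$ of [10], lengthened by the factor $3m\eta$.

Say that a feasible $s$ is *close to* $s(\mu)$ if $|S(\mu)^{-1}s-e|\le m^{-3/2}$.

**Lemma 2.5** *There is a constant $c_0>0$ with the following property. Let $L_{\bar\mu}$ be $\delta$-regular, where $\log^{-19}m\le\delta\le\log^{-2}m$. Let $\mu/\bar\mu$ and $\mu^+/\bar\mu$ be within $c_0\delta^2$ of one. If Step 3 is applied to $\Phi_{\theta(\mu^+)}$ from a point close to $s(\mu)$, then it ends within $\log m$ steps at a point close to $s(\mu^+)$.*

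**Proof.** Put $\eta_1=c_0\delta^2$. Use the coordinates at $\bar\mu$, and take derivatives within $L_{\bar\mu}$. By (2) and Lemma 2.1(a), each of $\phi_{\theta(\mu)}$ and $\phi_{\theta(\mu^+)}$ has, up to a constant, the form

$$\phi(\xi)=3m\log(e^{\mathrm T}\xi+b)+F(e+\xi),\qquad |b/(3m)-1|\le\eta_1 .$$

Hence $|\nabla\phi(0)|\le2\eta_1\sqrt m$. On the box $|\xi|_\infty\le2\delta$,

$$\nabla^2\phi=I-\frac{ee^{\mathrm T}}{3m}+O(\delta),\qquad \tfrac23I\preceq I-\frac{ee^{\mathrm T}}{3m}\preceq I. \tag{17}$$

Since $\nabla^2\Phi=\Phi(\nabla^2\phi+\nabla\phi\nabla\phi^{\mathrm T})$, the Newton direction of $\Phi$ on this box is a positive multiple of $\Delta=-(\nabla^2\phi)^{-1}\nabla\phi$.

First run the method for $\theta(\mu)$ from $\xi=0$, taking at least one step (possibly of length zero). We show inductively that each step is a $\delta$-step and multiplies $|\nabla\phi|$ by at most $C\delta$.

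If this holds for the preceding steps, then $|\xi|_\infty\le\delta$. Summing their geometrically decreasing lengths gives $|\xi|,|\Delta|\le C\eta_1\sqrt m$. The point $\omega=\xi+\Delta$ satisfies (3) with

$$1+t=r-\frac{r^2e^{\mathrm T}\Delta}{3m},\qquad r=\frac{3m}{e^{\mathrm T}\xi+b}.$$

Thus $|t|\le C\eta_1\le\delta^2$ if $c_0$ is small, and regularity gives $|\omega|_\infty\le\delta$.

The segment $\xi+\tau\Delta$, $0\le\tau\le3/2$, therefore lies in the box. By (17), the directional derivative vanishes at some $\tau=1+O(\delta)$. Convexity of $\Phi$ identifies this with the exact line-search step. Applying (17) once more gives the stated decrease of the gradient.

The stopping test is thus met after $O(\log m/\log\log m)\le\log m$ steps. By (17), there is a stationary point within $Cm^{-2}$ of the last iterate, and by Lemma 2.1(b) it is $s(\mu)$. This point lies in the box, so its local norm is within a factor two of the Euclidean norm in our coordinates.

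The given starting point is consequently within $1/m$ of the last iterate. The definition of a $\delta$-step allows us to substitute it for that iterate. Now continue with $\theta(\mu^+)$. Initially $|\xi|$ and $|\nabla\phi(\xi)|$ are at most $C\eta_1\sqrt m$, so the same induction applies. The two runs together use at most $2\log m$ steps, and the second ends close to $s(\mu^+)$. □

**Theorem 2.6** *Suppose that Assumptions 1 and 2 hold and that $m\ge m_0(k,\gamma)$. With probability at least $1-\exp(-c\log^3m)$, the following holds for all $\epsilon\in[e^{-m},1/2]$. Algorithm FVE stops after at most*

$$3\log^{40}m\,\log(4/\epsilon)$$

*Newton steps. Its iterates are strictly feasible, and its output satisfies*

$$\theta_j<\theta^*\le f(x^j)\le\theta_j+\epsilon m .$$

**Proof.** Apply Proposition 2.4 to $\bar\mu=1$ and to all values

$$\bar\mu=(1-\log^{-5}m)(1-\eta)^i\ge e^{-2m},\qquad i=0,1,\dots$$

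There are polynomially many, so all the conclusions hold together w.o.p.

We prove inductively that $\theta_j=\theta(\mu_j)$ for some $\mu_j>0$, and that $e-Ax^j$ is close to $s(\mu_j)$. This is true initially with $\mu_0=1$.

Closeness and (2) give $f(x^j)-\theta_j=3m\mu_j(1+o(1))$. If the algorithm does not stop, then $\mu_j>\epsilon/4$. By Lemma 2.1(a), the new estimate is below $\theta^*$ and equals $\theta(\mu_{j+1})$, where

$$(1-2\eta)\mu_j\le\mu_{j+1}\le(1-\eta/2)\mu_j .$$

If $\mu_j\ge1-\log^{-5}m$, apply Lemma 2.5 with $\bar\mu=1$ and $\delta=\log^{-2}m$. Otherwise, take the nearest listed $\bar\mu\ge\mu_j$ and $\delta=\log^{-19}m$. This is allowed because $3\eta\le c_0\log^{-38}m$. In either case the induction continues at a cost of at most $\log m$ Newton steps.

After at most $\lceil2\eta^{-1}\log(4/\epsilon)\rceil$ updates we have $\mu_j\le\epsilon/4$, and the algorithm has stopped. □

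## 3 Extensions

### 3.1 Linear equality constraints

Add constraints $Dx=0$ to (P), where $D$ is fixed or independent of $A$. In an orthonormal basis of $\ker D$, the restriction of $A$ is again standard Gaussian. Newton's method on $\ker D$ is invariant under this change of coordinates. Theorem 2.6 therefore holds for the method restricted to $\ker D$, provided that $\dim\ker D$ satisfies the condition on $n$ in Assumption 1.

### 3.2 The predictor-corrector method

We first record the geometric content of the analysis.

**Corollary 3.1** *Under Assumptions 1 and 2, w.o.p. $|\Pi_\mu e|_\infty\le\log^{20}m$ for all $\mu\in[e^{-m},1]$. For linear programs, this says that $|d\log s_i(\mu)/d\log\mu|\le\log^{20}m$ for every $i$.*

**Proof.** Choose $\bar\mu$ and $\delta$ as in the proof of Theorem 2.6. The first run in Lemma 2.5 reaches $s(\mu)$ exactly, after a permitted displacement of at most $1/m$.

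From there, the Newton points for $t=0$ and $t=\delta^2$ both have $|\cdot|_\infty\le\delta$. By (3), their difference is $\delta^2$ times the derivative of the center with respect to $\bar\mu/\mu$. That derivative has $|\cdot|_\infty\le2/\delta$. Changing to the coordinates at $\mu$ costs a constant factor, and Lemma 2.1(a) gives the result. □

Now let $k=1$, and write $\circ$ for the componentwise product. Each iteration of the predictor-corrector method of [12] starts from positive $s\in e+L$ and $y\in e+L^\perp$ with

$$|s\circ y/\mu-e|\le1/4,\qquad \mu=s^{\mathrm T}y/m .$$

Its predictor $(\Delta s,\Delta y)\in L\times L^\perp$ solves $y\circ\Delta s+s\circ\Delta y=-s\circ y$. It is proved in [12] that the iteration returns to this neighborhood and multiplies $\mu$ by at most

$$1-\min\Big\{\tfrac12,\ \big(\mu/(8|\Delta s\circ\Delta y|)\big)^{1/2}\Big\}. \tag{18}$$

**Theorem 3.2** *Suppose that Assumptions 1 and 2 hold with $k=1$. W.o.p., for every $\epsilon\in[e^{-m},1/2]$, the predictor-corrector method started at $s=y=e$ reaches $\mu\le\epsilon$ in $O(m^{1/4}\log^{10}m\,\log(1/\epsilon))$ iterations.*

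**Proof.** Write $s=S(\mu)(e+\xi)$ and $y=\mu S(\mu)^{-1}(e+\xi')$. Then $\xi\perp\xi'$ and $(e+\xi)\circ(e+\xi')=e+r$, with $|r|\le1/4$.

Put $z_i=\xi_i/(1+\xi_i)$. Orthogonality gives

$$\frac{|z|^2}{1+|z|}\le\sum_i\frac{z_i^2}{1-z_i}=z^{\mathrm T}r\le\frac{|z|}4 .$$

Hence $|z|\le1/3$ and $|\xi|\le1/2$. Symmetrically, $|\xi'|\le1/2$.

The scaled predictor $(\Delta,\Delta')\in L_\mu\times L_\mu^\perp$ solves

$$(e+\xi')\circ\Delta+(e+\xi)\circ\Delta'=-e-r .$$

After componentwise division by $\sqrt{e+r}$, the two terms on the left are orthogonal. So this linear system has an inverse of bounded norm.

The pair $(-\Pi_\mu e,\ \Pi_\mu e-e)$ solves the system with a residual of Euclidean norm $O(\log^{20}m)$, by Corollary 3.1. It follows that $|\Delta|_\infty\le C\log^{20}m$. Since also $|\Delta'|\le C\sqrt m$, we obtain $|\Delta s\circ\Delta y|\le C\mu\sqrt m\log^{20}m$. The theorem follows from (18). □

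## 4 Conclusions

On the Gaussian model studied here, ordinary Newton steps on the multiplicative barrier achieve a polylogarithmic count per digit. The reason is that, along the central path and during recentering, no constraint experiences much more relative change than the barrier parameter does.

This explains the experiments of [10] only in part. The exponent 40 has not been optimized, and the bound is asymptotic: it does not predict the counts at the tested sizes. We have not proved a bound independent of $m$, nor analyzed bisection on $\theta$. Quadratic objectives and constraints of unbounded rank, which occur in those experiments, lie outside our model. Lemmas 2.2 and 2.3 also use rotational invariance, so other distributions of the data would need a further argument.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry 2: 140–178, 2018.

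[2] K.M. Anstreicher, J. Ji, F.A. Potra and Y. Ye, *Probabilistic analysis of an infeasible-interior-point algorithm for linear programming*, Mathematics of Operations Research 24: 176–192, 1999.

[3] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[4] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Communications in Mathematical Physics 325: 333–366, 2014.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] J.-P. Dedieu, G. Malajovich and M. Shub, *On the curvature of the central path of linear programming theory*, Foundations of Computational Mathematics 5: 145–171, 2005.

[7] R. Dudeja, Y.M. Lu and S. Sen, *Universality of approximate message passing with semirandom matrices*, Annals of Probability 51: 1616–1683, 2023.

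[8] M. Iri, *A proof of the polynomiality of the Iri-Imai method*, Journal of Complexity 9: 269–290, 1993.

[9] M. Iri and H. Imai, *A multiplicative barrier function method for linear programming*, Algorithmica 1: 455–482, 1986.

[10] S. Lam, D. Li and S. Zhang, *A value estimation approach to the Iri-Imai method for constrained convex optimization*, manuscript, The Chinese University of Hong Kong, 2003; revised 2004.

[11] Y.T. Lee and A. Sidford, *Path finding methods for linear programming*, Proceedings of the 55th IEEE Symposium on Foundations of Computer Science, pages 424–433, 2014.

[12] S. Mizuno, M.J. Todd and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research 18: 964–981, 1993.

[13] J.F. Sturm and S. Zhang, *New complexity results for the Iri-Imai method*, Annals of Operations Research 62: 539–564, 1996.

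[14] T. Tao and V. Vu, *Random matrices: the distribution of the smallest singular values*, Geometric and Functional Analysis 20: 260–297, 2010.

[15] M.J. Todd, *Probabilistic models for linear programming*, Mathematics of Operations Research 16: 671–693, 1991.

[16] M.J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research 62: 233–252, 1996.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] Y. Ye, *Toward probabilistic analysis of interior-point algorithms for linear programming*, Mathematics of Operations Research 19: 38–52, 1994.

[19] S. Zhang, *Convergence property of the Iri-Imai algorithm for some smooth convex programming problems*, Journal of Optimization Theory and Applications 82: 121–138, 1994.
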